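# AN EXACT SMALL-STEPSIZE CONVERGENCE CRITERION FOR ISHIKAWA-TYPE ITERATIONS IN LIPSCHITZ PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

*We determine which multi-step fixed point iterations solve a pseudomonotone equilibrium problem in a Hilbert space when they are applied directly to its auxiliary mapping. The problem is assumed solvable. The bifunction is convex and lower semicontinuous in its second variable, Lipschitz in the sense of Antipin, and either monotone or weakly upper semicontinuous in its first variable. To each iteration built from finitely many convex combinations we attach a probability distribution on the integers. The iteration converges weakly for all such problems and all small stepsizes if and only if the variance of this distribution exceeds its mean. This gives the exact small-stepsize parameter ranges of the Ishikawa, Noor and constrained Lookahead iterations. We also construct a strongly convergent version, without linesearch or projection step, for common solutions with the fixed point problem of a Lipschitz pseudocontraction.*

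Keywords: pseudomonotone equilibrium problem, auxiliary mapping, Ishikawa iteration, Lookahead, gap function.

MSC2020: 47J25, 47J26, 65K15, 90C33.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The bifunction $f:C\times C\to\mathbb R$ vanishes on the diagonal and is convex and lower semicontinuous in its second variable. The equilibrium problem asks for $p\in C$ with

$$f(p,z)\ge0,\quad\forall z\in C.\tag{1}$$

Its solution set $Sol(f,C)$ is, for each stepsize $\tau>0$, the fixed point set of the auxiliary mapping ([10])

$$T_\tau x=\arg\min_{z\in C}\Big\{f(x,z)+\frac1{2\tau}\|z-x\|^2\Big\}.\tag{2}$$

One calls $f$ *monotone* if $f(x,z)+f(z,x)\le0$ for all $x,z\in C$, and *pseudomonotone* if $f(x,z)\ge0$ implies $f(z,x)\le0$. It is *Lipschitz in the sense of Antipin* ([2]) if

$$f(x,v)-f(x,w)-f(y,v)+f(y,w)\le L\|x-y\|\|v-w\|,\quad\forall x,y,v,w\in C.\tag{3}$$

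This holds for mixed variational inequalities, $f(x,z)=\langle Ax,z-x\rangle+g(z)-g(x)$, with $L$-Lipschitz $A$. It also holds for smooth bifunctions with bounded mixed second derivative.

Zhu, Yao and Postolache [21] find a common solution of a pseudomonotone problem (1) and of the fixed point problem of a Lipschitz pseudocontraction $S$. They treat $S$ by the Ishikawa step ([8])

$$x\mapsto(1-\varsigma)x+\varsigma S[(1-\vartheta)x+\vartheta Sx].\tag{4}$$

They treat $f$ quite differently: an evaluation of $T_\tau$ is followed by a linesearch and by a projection onto a sublevel set of $f$. Both tasks are fixed point problems, and under (3) both mappings are Lipschitz. This suggests the following question.

*Does the step (4), with $T_\tau$ in place of $S$, already solve (1)? More generally, which iterations made of evaluations of $T_\tau$ and convex combinations do so?*

The usual arguments do not apply. Even for a monotone linear problem in a half-plane, $T_\tau$ is not pseudocontractive, and no nontrivial iteration of this kind is Fejér monotone (Remark 3.1).

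Noor [13] applied multi-step iterations to strongly monotone variational inequalities. Muu and Le [12] showed, under Lipschitz-type conditions, that $T_\tau$ is contractive for suitable $\tau$ when $f$ is strongly monotone. For pseudomonotone $f$ they pass to a composite mapping, as in the extragradient method [16]. The second subproblem of that method has different points in the bifunction and in the quadratic term, so it is not an evaluation of $T_\tau$. Hough [7] treated the Frank–Wolfe iteration ($\tau=\infty$) with vanishing weights for monotone $C^1$ operators on compact sets.

The closest results concern the Lookahead iteration $x\mapsto(1-\varsigma)x+\varsigma T_\tau^kx$ ([4, 19]). Ha and Kim [6] gave a spectral analysis for bilinear games and for local convergence. Pethick, Xie and Cevher [14] proved convergence for $k=2$ and $\varsigma<1/2$ in the unconstrained case $T_\tau=I-\tau A$, even under a weak Minty condition. For constrained problems they use other inner steps. We know of no convergence theorem for the Ishikawa or Lookahead iteration of $T_\tau$ that covers general constrained pseudomonotone problems.

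The purpose of this paper is to answer the question for small stepsizes. Apply the iteration to the scalar map $x\mapsto tx$. One step multiplies $x$ by a polynomial $\chi(t)$, which is the generating function of a probability distribution. Put

$$\delta=\frac{\text{variance}}{\text{mean}}-1,$$

and let $k$ be the number of evaluations of $T_\tau$ per step. For solvable pseudomonotone problems satisfying (3) and the semicontinuity assumption (f5) below, we prove the following.

- If $\delta>0$ and $\tau L\le\delta/(96k^2)$, the iterates converge weakly to a solution. Under an error bound they converge linearly (Theorem 3.1).
- There is one smooth problem in the plane on which every iteration with $\delta\le\tau/50$ fails, once $\tau$ is small in terms of $k$ (Theorem 3.2). Thus $\delta>0$ is necessary, and for fixed $k$ the stepsize bound has the right order in $\delta$.
- Under the same stepsize bound, the strong convergence conclusion of [21] can be reached with no linesearch and no projection step (Theorem 3.3).

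The price is condition (3). It is stronger than the Lipschitz-type condition of [16], and [21] needs neither. We do not claim that these iterations are faster than the extragradient method.

The proof uses the squared distance plus a regularized gap function ([5, 11]), a combination familiar from monotone projection dynamics (see, e.g., [17]). The new point is to take the gap function at the larger stepsize $3k\tau$. Its maximizer then serves as a common reference point for all stages of the iteration. The form of our iterations, and identity (15), come from the theory of Runge–Kutta methods ([3, 15]).

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_K$ for the metric projection onto $K$, and $Fix(S)$ for the fixed point set of $S$. In $\mathbb R^2$, $J(\xi,\zeta)=(-\zeta,\xi)$. An operator $S$ is pseudocontractive if $I-S$ is monotone. The following assumptions will be used.

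(f1): $f(x,x)=0$ for all $x\in C$;

(f2): $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$;

(f3): $f$ satisfies (3);

(f4): $f$ is pseudomonotone;

(f5): $f$ is monotone, or $f(\cdot,z)$ is sequentially weakly upper semicontinuous for all $z\in C$.

Taking $w=y$ in (3) gives

$$f(x,v)\le f(x,y)+f(y,v)+L\|x-y\|\|v-y\|.\tag{5}$$

Taking $w=x$ gives $f(x,v)\le f(y,v)-f(y,x)+L\|x-y\|\|v-x\|$. Letting $x\to y$, we see that (f1)–(f3) make $f(\cdot,v)$ upper semicontinuous in norm. Hence (f5) is automatic in finite dimension.

Under (f1) and (f2), the point $u=T_\tau x$ is well defined and is characterized by

$$\tau f(x,z)-\tau f(x,u)\ge\langle x-u,z-u\rangle,\quad\forall z\in C.\tag{6}$$

In particular $Fix(T_\tau)=Sol(f,C)$. Adding two instances of (6) and using (3) shows that $T_\tau$ is $(1+\tau L)$-Lipschitz. The next lemma is standard.

**Lemma 2.1.** *Assume (f1)–(f4).*

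(i) *$Sol(f,C)=\{p\in C:f(z,p)\le0,\ \forall z\in C\}$, and this set is closed and convex.*

(ii) *If (f5) holds, $x_n\rightharpoonup\bar x$ and $x_n-T_\tau x_n\to0$, then $\bar x\in Sol(f,C)$.*

*Proof.* (i) One inclusion is (f4). Conversely, suppose $f(\cdot,p)\le0$, and put $p_t=(1-t)p+tz$ for $z\in C$ and $0<t<1$. Then $0=f(p_t,p_t)\le tf(p_t,z)$. Upper semicontinuity gives $f(p,z)\ge0$. Closedness and convexity follow from (f2).

(ii) Let $u_n=T_\tau x_n$, so $u_n\rightharpoonup\bar x$. By (5) and (6),

$$f(u_n,z)\ge-(L+1/\tau)\|x_n-u_n\|\|z-u_n\|\to0.$$

If $f(\cdot,z)$ is weakly upper semicontinuous, then $f(\bar x,z)\ge0$. If $f$ is monotone, then $f(z,\bar x)\le\liminf f(z,u_n)\le0$, and (i) applies. □

A *$k$-stage scheme* is a family of numbers $b_{ij}\ge0$, $0\le j<i\le k$, such that $b_i:=1-\sum_{j<i}b_{ij}\ge0$. Applied to a mapping $T:C\to C$ at a point $x\in C$, it computes

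$$z_0=x,\qquad z_i=b_ix+\sum_{j<i}b_{ij}Tz_j\quad(1\le i\le k),\tag{7}$$

and returns $z_k$. Every procedure consisting of $k$ evaluations of $T$ and prescribed convex combinations can be put in this form.

Define $\chi_0=1$, $\chi_i(t)=b_i+t\sum_{j<i}b_{ij}\chi_j(t)$ and $\chi=\chi_k$. We exclude the trivial case $\chi\equiv1$, in which $z_k=x$, and set

$$\mu=\chi'(1)>0,\qquad\delta=\frac{\chi''(1)}{\chi'(1)}-\chi'(1).\tag{8}$$

Consider the Markov chain which, at state $i$, stops with probability $b_i$ and jumps to $j<i$ with probability $b_{ij}$. Let $N\le k$ be its number of jumps when it starts at $k$. Then $\chi(t)=\mathbb E\,t^N$, so $N$ has mean $\mu$ and variance $\mu(1+\delta)$.

For $j<i$, let $\alpha_{ij}$ be the probability that the chain started at $i$ visits $j$. Conditioning on the first jump gives

$$\alpha_{ij}=b_{ij}+\sum_{j<l<i}b_{il}\alpha_{lj}.\tag{9}$$

From now on, sums run over $0\le i<k$ or over $0\le j<i<k$. Put

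$$\lambda_i=\alpha_{ki},\qquad c_i=\sum_{j<i}\alpha_{ij},\qquad\pi_{ij}=\lambda_i\alpha_{ij},\qquad\nu_i=\sum_{j<i}\pi_{ij}+\sum_{i<l<k}\pi_{li}.$$

Let $i_*$ be the least index with $\lambda_{i_*}>0$, and write $\lambda_*=\lambda_{i_*}$. The chain cannot jump from $i_*$, so $z_{i_*}=x$.

**Lemma 2.2.** *Let $z_i$ be given by (7), and let $r_i=Tz_i-z_i$.*

(i) *$\sum\lambda_i=\mu$, $\ \sum\nu_i=2\sum\pi_{ij}=\mu(\mu+\delta)$, $\ \nu_i\le(k-1)\lambda_i$ and $c_i\le k-1$. In particular $\delta\le k$.*

(ii) *$\sum\pi_{ij}t_it_j\le\frac k2\sum\lambda_it_i^2$ for all real numbers $t_i$.*

(iii) *$z_i-x=\sum_{j<i}\alpha_{ij}r_j$ for $0\le i\le k$. Moreover,*

$$\|z_k-x\|^2\le\mu\sum\lambda_i\|r_i\|^2,\qquad\sum\lambda_i\|z_i-x\|^2\le(k-1)^2\sum\lambda_i\|r_i\|^2.$$

*Proof.* The number $\pi_{ij}$ is the probability that the chain started at $k$ visits both $i$ and $j$. Hence $\nu_i=\mathbb E[(N-1)\mathbf 1_{\{i\text{ is visited}\}}]$ and $\sum\nu_i=\mathbb E[N(N-1)]=\chi''(1)$. This gives (i). Part (ii) follows from (i) and $2t_it_j\le t_i^2+t_j^2$.

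Since $z_i-x=\sum_{j<i}b_{ij}(z_j-x+r_j)$, the formula in (iii) follows from (9) by induction. The Cauchy–Schwarz inequality gives the first estimate. It also gives $\|z_i-x\|^2\le c_i\sum_j\alpha_{ij}\|r_j\|^2$, which together with (i) yields the second. □

**Lemma 2.3** ([20]; [21, Lemmas 2.5 and 2.6])**.** *Let $S:C\to C$ be a $\kappa$-Lipschitz pseudocontraction, let $0<\vartheta<1/(1+\sqrt{1+\kappa^2})$, and put $Wx=x-S[(1-\vartheta)x+\vartheta Sx]$. Then $Fix(S)$ is closed and convex, and $I-S$ is demiclosed at zero. For $x\in C$ and $p\in Fix(S)$,*

$$\langle Wx,x-p\rangle\ge\frac\vartheta2\|Wx\|^2,\qquad(1-\kappa\vartheta)\|x-Sx\|\le\|Wx\|.$$

The first inequality is [21, Lemma 2.5] with the square expanded. The second is the triangle inequality.

**Lemma 2.4** ([18])**.** *Let $U_n\ge0$ satisfy $U_{n+1}\le(1-\epsilon_n)U_n+\epsilon_nt_n$, where $\epsilon_n\in(0,1)$, $\sum\epsilon_n=\infty$ and $\limsup t_n\le0$. Then $U_n\to0$.*

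## 3. Main results

Fix a $k$-stage scheme and a stepsize $\tau>0$. Our convergence results use the condition

(C1) $\delta>0$ and $\tau L\le\dfrac{\delta}{96k^2}$.

**Algorithm 3.1.** *Step 0. Choose $x_0\in C$ and put $n=0$.*

*Step 1. Compute $z_0,\dots,z_k$ from (7) with $T=T_\tau$ and $x=x_n$.*

*Step 2. Put $x_{n+1}=z_k$, increase $n$ by one and go to Step 1.*

**Remark 3.1.** *There is a monotone problem on which Algorithm 3.1 is not Fejér monotone for any scheme or any $\tau>0$.*

Indeed, let $C=\mathbb R\times[0,\infty)$ and $f(x,z)=\langle Jx,z\rangle$. Then $Sol(f,C)=[0,\infty)\times\{0\}$ and $T_\tau x=P_C(x-\tau Jx)$. Take $x=(\xi,\zeta)$ with $0<\zeta<\tau\xi$, and let $u=(\xi+\tau\zeta,0)$. The mapping $T_\tau$ equals $u$ on the whole segment $[x,u]$. Hence

$$z_k=x+(1-\chi(0))(u-x).$$

Since $\langle u-x,x\rangle=\zeta(\tau\xi-\zeta)>0$, the point $z_k$ is farther than $x$ from the solution $0$. The same inequality shows that $T_\tau$ is not pseudocontractive.

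We compensate for this with the gap function

$$\Gamma(x)=\max_{z\in C}\Big\{-3k\tau f(x,z)-\frac12\|z-x\|^2\Big\}\ge0.\tag{10}$$

**Proposition 3.1.** *Assume (f1)–(f3) and (C1). Let $x,p\in C$, let $z_i$ be given by (7) with $T=T_\tau$, and put*

$$D=-\tau\sum\lambda_if(z_i,T_\tau z_i),\qquad\sigma=\frac{\delta\lambda_*}{18k^2}\in(0,1).$$

*Then*

$$\frac12\|z_k-p\|^2+\Gamma(z_k)\le\frac12\|x-p\|^2+\Gamma(x)+\tau\sum\lambda_if(z_i,p)-\frac\delta4D.\tag{11}$$

*Moreover,*

$$\sum\lambda_i\|T_\tau z_i-z_i\|^2\le D,\qquad\sigma\Gamma(x)\le\frac\delta4D,\qquad\|x-T_\tau x\|^2\le\Gamma(x).\tag{12}$$

*Proof.* Write $F=\tau f$, $\beta=\tau L$, $m=3k$, $u_i=T_\tau z_i$, $r_i=u_i-z_i$ and $d=z_k-x=\sum\lambda_ir_i$. Note that $k\beta\le1/96$. Put $h_i=-F(z_i,u_i)-\|r_i\|^2$. Then (6) reads

$$F(z_i,z)\ge F(z_i,u_i)-\langle r_i,z-u_i\rangle=-h_i-\langle r_i,z-z_i\rangle,\quad\forall z\in C.\tag{13}$$

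The choice $z=z_i$ shows that $h_i\ge0$.

The maximum in (10) is attained at $q=T_{m\tau}x$. Put $r=(q-x)/m$. By (6),

$$F(x,z)\ge F(x,q)-\langle r,z-q\rangle,\quad\forall z\in C.\tag{14}$$

We compare each $r_i$ with $r$. Let $s_i=r_i-r$ and $a_i=\langle s_i,r\rangle$, and define

$$Z=\sum\lambda_ih_i,\qquad E=\sum\lambda_i\|r_i\|^2,\qquad Y=\sum\lambda_i\|s_i\|^2,$$

$$R=\mu\|r\|^2,\qquad B=Y+2\sum\lambda_i|a_i|,\qquad Q=R+B.$$

Then $D=Z+E$, $\ E=R+2\sum\lambda_ia_i+Y\le Q$ and $\|d\|^2\le\mu E$.

*Step 1: the distance.* By Lemma 2.2(iii),

$$\frac12\|z_k-p\|^2-\frac12\|x-p\|^2=\sum\lambda_i\langle r_i,z_i-p\rangle-\sum\pi_{ij}\langle r_i,r_j\rangle+\frac12\Big\|\sum\lambda_ir_i\Big\|^2.\tag{15}$$

By (13), the first sum is at most $Z+\sum\lambda_iF(z_i,p)$. Since $\langle r_i,r_j\rangle=\|r\|^2+a_i+a_j+\langle s_i,s_j\rangle$, Lemma 2.2 gives

$$\sum\pi_{ij}\langle r_i,r_j\rangle\ge\frac{\mu+\delta}2R+\sum\nu_ia_i-\frac k2Y.$$

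The last term of (15) is at most $\frac\mu2\big(R+2\sum\lambda_ia_i+Y\big)$. Because $\mu\le k$ and $|\mu\lambda_i-\nu_i|\le k\lambda_i$, we obtain

$$\frac12\|z_k-p\|^2-\frac12\|x-p\|^2\le\sum\lambda_iF(z_i,p)+Z-\frac\delta2R+kB.\tag{16}$$

*Step 2: the gap function.* The function $g=F(x,\cdot)$ is convex and $g(x)=0$. Hence $g(z_i)\le\sum_{j<i}b_{ij}g(u_j)$. By (5),

$$g(u_j)\le g(z_j)-h_j-\|r_j\|^2+\beta\|z_j-x\|\|r_j\|.$$

Induction using (9), followed by Lemma 2.2, yields

$$g(z_k)\le-Z-E+\beta\sum\pi_{ij}\|r_i\|\|r_j\|\le-Z-E+\frac{k\beta}2Q.\tag{17}$$

Let $z\in C$. We have $-g(q)=\Gamma(x)/m+\frac m2\|r\|^2$ and $z-q=(z-z_k)+d-mr$. Therefore (5) and (14) give

$$\begin{aligned}-F(z_k,z)&\le g(z_k)-g(z)+\beta\|d\|\|z-z_k\|\\&\le g(z_k)+\frac{\Gamma(x)}m-\frac m2\|r\|^2+\langle r,d\rangle+(\|r\|+\beta\|d\|)\|z-z_k\|.\end{aligned}$$

Subtract $\|z-z_k\|^2/(2m)$ and maximize over $z$. This gives

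$$\frac{\Gamma(z_k)-\Gamma(x)}m\le g(z_k)+\langle r,d\rangle+m\beta\|r\|\|d\|+\frac m2\beta^2\|d\|^2.$$

Here $\|r\|\|d\|\le\sqrt{RE}\le Q$ and $\frac m2\beta^2\|d\|^2\le\frac32k^2\beta^2Q\le\frac12k\beta Q$. Also $E-\langle r,d\rangle=Y+\sum\lambda_ia_i$. With (17), it follows that

$$\frac{\Gamma(z_k)-\Gamma(x)}m\le-Z-Y-\sum\lambda_ia_i+4k\beta Q.\tag{18}$$

*Step 3: the numbers $a_i$ are almost nonnegative.* Add (13) at $z=q$ to (14) at $z=u_i$, and apply (3). We get

$$\langle s_i,q-u_i\rangle\ge-\beta\|z_i-x\|\|q-u_i\|.$$

On the other hand,

$$q-u_i=mr-(z_i-x)-r_i=(m-c_i-1)r-s_i-\sum_{j<i}\alpha_{ij}s_j.$$

Our choice of $m$ ensures that $m-c_i-1\ge2k$. Hence $a_i^-=\max\{-a_i,0\}$ satisfies

$$2k\,a_i^-\le\sum_{j<i}\alpha_{ij}\|s_i\|\|s_j\|+\beta\|z_i-x\|\|q-u_i\|.\tag{19}$$

By Lemma 2.2(iii) and Minkowski's inequality,

$$\Big(\sum\lambda_i\|z_i-x\|^2\Big)^{1/2}\le k\sqrt Q,\qquad\Big(\sum\lambda_i\|q-u_i\|^2\Big)^{1/2}\le m\sqrt R+k\sqrt E\le4k\sqrt Q.$$

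Multiply (19) by $\lambda_i/k$ and sum over $i$. Lemma 2.2(ii) and the Cauchy–Schwarz inequality give

$$2\sum\lambda_ia_i^-\le\frac12Y+4k\beta Q.$$

Since $-a_i=-|a_i|+2a_i^-$, inequality (18) becomes

$$\frac{\Gamma(z_k)-\Gamma(x)}m\le-Z-\frac12B+8k\beta Q.\tag{20}$$

*Step 4: conclusion.* Add $3k$ times (20) to (16). Apart from $\sum\lambda_iF(z_i,p)$, the resulting right-hand side is

$$-(3k-1)Z-\frac\delta2R-\frac k2B+24k^2\beta Q.$$

We have $\delta\le k$, and $24k^2\beta\le\delta/4$ by (C1). So this expression is at most $-\frac\delta4(Z+Q)\le-\frac\delta4D$. This proves (11).

The first inequality in (12) is $E\le Z+E$. For the other two, take $i=i_*$, so that $z_i=x$. By (13),

$$\Gamma(x)\le mh_i+\frac{m^2}2\|r_i\|^2\le\frac{9k^2}{2\lambda_*}D.$$

Finally, the choice $z=u_i$ in (10) gives $\Gamma(x)\ge(m-\frac12)\|r_i\|^2\ge\|r_i\|^2$. □

We can now prove convergence of Algorithm 3.1.

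**Theorem 3.1.** *Assume (f1)–(f4), (C1) and $Sol(f,C)\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 3.1.*

(i) *For every $p\in Sol(f,C)$,*

$$\sum_{n=0}^\infty\|x_n-T_\tau x_n\|^2\le\frac4{\delta\lambda_*}\Big(\frac12\|x_0-p\|^2+\Gamma(x_0)\Big).$$

(ii) *If (f5) holds, then $\{x_n\}$ converges weakly to a point of $Sol(f,C)$.*

(iii) *Suppose there are $\theta,\varepsilon>0$ such that $dist(x,Sol(f,C))\le\theta\|x-T_\tau x\|$ whenever $x\in C$ and $\|x-T_\tau x\|\le\varepsilon$. Then $\{x_n\}$ converges in norm to a solution at an R-linear rate.*

*Proof.* Let $p\in Sol(f,C)$, let $V_n=\frac12\|x_n-p\|^2+\Gamma(x_n)$, and let $D_n$ be the value of $D$ at $x=x_n$. By (f4), $f(\cdot,p)\le0$. So Proposition 3.1 gives

$$V_{n+1}\le V_n-\frac\delta4D_n\le V_n-\sigma\Gamma(x_n).\tag{21}$$

(i) Sum the first inequality in (21) and use $D_n\ge\lambda_*\|x_n-T_\tau x_n\|^2$.

(ii) By (21), $V_n$ converges and $\Gamma(x_n)\to0$. Thus $\|x_n-p\|$ converges for every solution $p$. By (i) and Lemma 2.1(ii), all weak cluster points of $\{x_n\}$ are solutions. Opial's lemma gives the claim.

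(iii) Put $\widetilde V_n=\frac12dist(x_n,Sol(f,C))^2+\Gamma(x_n)$. Taking for $p$ the solution nearest to $x_n$ shows that (21) holds for $\widetilde V_n$ as well. By (i), the error bound and (12), we have $\widetilde V_n\le(1+\theta^2/2)\Gamma(x_n)$ for large $n$. Hence $\widetilde V_n\to0$ geometrically. Also

$$\|x_{n+1}-x_n\|^2\le\mu D_n\le\frac{4\mu}{\delta}\widetilde V_n.$$

So $\{x_n\}$ converges R-linearly, and its limit lies in the closed set $Sol(f,C)$. □

The error bound in (iii) holds for every solvable affine variational inequality on a polyhedron in a finite-dimensional space ([9]). This includes matrix games.

Next we show that the condition on $\delta$ is necessary. Let $C_0$ be the closed unit disc in $\mathbb R^2$, and define

$$f_0(x,z)=\langle Jx,z\rangle+\frac{\langle Jx,z\rangle^2}{2+\langle x,z\rangle},\qquad x,z\in C_0.\tag{22}$$

**Theorem 3.2.** *The bifunction $f_0$ satisfies (f1)–(f5), and $Sol(f_0,C_0)=\{0\}$. For each $k$ there is $\tau_k>0$ with the following property. If $0<\tau\le\tau_k$ and a $k$-stage scheme has $\delta\le\tau/50$, then Algorithm 3.1 for $f_0$, started with $\|x_0\|\ge1/2$, satisfies $\|x_n\|\ge1/2$ for all $n$.*

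*Proof.* Condition (f1) is clear. Condition (f2) follows from the convexity of $(a,b)\mapsto b^2/(2+a)$ on $a>-2$. Since $f_0$ is smooth near the compact convex set $C_0\times C_0$, (f3) and (f5) hold.

Put $t(x,z)=\langle Jx,z\rangle/(2+\langle x,z\rangle)$. Because $|\langle Jx,z\rangle|+|\langle x,z\rangle|\le\sqrt2$, we have $|t|<1$. Thus $f_0(x,z)=(1+t)\langle Jx,z\rangle$ has the sign of the skew form $\langle Jx,z\rangle$. This gives (f4) and $Sol(f_0,C_0)=\{0\}$.

Next,

$$\nabla_zf_0(x,z)=(1+2t)Jx-t^2x,$$

and this vector has norm at most $4$. So (6) with $z=x$ gives $\|T_\tau x-x\|\le4\tau$ for all $x\in C_0$.

Let $\tau\le1/(32k)$ and consider one step (7) from $x$. All the points $z_i$ and $T_\tau z_i$ computed in this step lie within $4k\tau\le1/8$ of $x$. If $\|x\|>3/4$, then $\|z_k\|\ge1/2$. It therefore suffices to prove that $\|z_k\|\ge\|x\|$ when $1/2\le\|x\|\le3/4$.

In this case each $T_\tau z_i$ is an interior point of $C_0$. Hence

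$$r_i=T_\tau z_i-z_i=\tau t_i^2z_i-\tau(1+2t_i)Jz_i,\qquad t_i=\frac{\langle Jz_i,r_i\rangle}{2+\langle z_i,z_i+r_i\rangle}.\tag{23}$$

Below, the constants in $O(\cdot)$ depend only on $k$. Put $w=\|x\|^2/(2+\|x\|^2)\in[1/9,1/3]$. From $r_i=O(\tau)$ we get $t_i=O(\tau)$ and $z_i=x+O(\tau)$. Then (23) and Lemma 2.2(iii) give

$$t_i=-\tau w+O(\tau^2),\qquad z_i=x-\tau c_iJx+O(\tau^2).$$

Substituting these in (23), we find

$$r_i=-\tau(1-2\tau w)Jx-\tau^2c_ix+O(\tau^3).$$

Consequently, for all $i$ and $j$,

$$\langle r_i,r_j\rangle=\tau^2(1-4\tau w)\|x\|^2+O(\tau^4).$$

Directly from (23),

$$\langle r_i,z_i\rangle=\tau t_i^2\|z_i\|^2=\tau^3w^2\|x\|^2+O(\tau^4).$$

Insert the last two formulas in (15) with $p=0$. Since $\sum\pi_{ij}=\frac12\mu(\mu+\delta)\le k\mu$ and $\mu^2\le k\mu$, we obtain

$$\frac12\|z_k\|^2-\frac12\|x\|^2=\mu\tau^2\|x\|^2\Big(\tau w^2-\frac\delta2(1-4\tau w)+O(\tau^2)\Big).$$

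If $\delta\le\tau/50$, the bracket is at least $(\frac1{81}-\frac1{100})\tau+O(\tau^2)$. It is positive once $\tau$ is small in terms of $k$. □

Theorems 3.1 and 3.2 together give the classification.

**Corollary 3.1.** *For a scheme (7) with $\chi\not\equiv1$, the following are equivalent.*

(a) *$\delta>0$, that is, $\chi''(1)>\chi'(1)^2$.*

(b) *For every solvable problem satisfying (f1)–(f5) there is $\bar\tau>0$ such that Algorithm 3.1 converges weakly to a solution for all $\tau\in(0,\bar\tau]$ and all $x_0\in C$.*

For the usual iterations, with parameters in $(0,1]$, the criterion reads as follows.

| Iteration | $\chi(t)$ | (b) holds if and only if |
|---|---|---|
| Ishikawa [8] | $1-\varsigma+\varsigma t(1-\vartheta+\vartheta t)$ | $\varsigma(1+\vartheta)^2<2\vartheta$ |
| Noor [13] | $1-a+at(1-b+bt(1-c+ct))$ | $a(1+b+bc)^2<2b(1+2c)$ |
| Lookahead [19] | $1-\varsigma+\varsigma t^k$ | $\varsigma<1-1/k$ |
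| S-iteration [1] | $t(1-ab+abt)$ | never |
| Compositions of Mann steps | $\prod_j(1-a_j+a_jt)$ | never |

The last two rows follow from $\mu\delta=(\log\chi)''(1)$. The first row contains all pairs with $0<\varsigma\le\vartheta<\sqrt2-1$. It therefore contains every constant pair that [21] allows for a mapping with Lipschitz constant $\kappa\ge1$.

**Remark 3.2.** *In (C1), neither the power of $\delta$ nor the power of $k$ can be improved.*

Indeed, if $0<\delta\le\tau_k/50$, then Theorem 3.2 gives failure at $\tau=50\delta$. For the dependence on $k$, take $\chi(t)=(1+t^k)/2$ with $k\ge5$, so that $\delta=k/2-1$. Let $C=\mathbb R^2$, $f(x,z)=\langle Jx,z\rangle$ and $\tau=\tan(2\pi/k)$. Then $L=1$ and $T_\tau^k=(1+\tau^2)^{k/2}I$, so the iterates diverge from every $x_0\ne0$. Here $\tau L\sim4\pi\delta/k^2$ as $k\to\infty$. We have not optimized the constant $96$.

Finally, we return to the common solution problem of [21]. Let $S$, $\vartheta$ and $W$ be as in Lemma 2.3. Let $\psi:C\to C$ be a contraction with constant $\rho<1$, let $\eta>0$, and assume

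(C2) $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

For $e\in H$, define the shifted auxiliary mapping

$$T_\tau^ex=\arg\min_{z\in C}\Big\{f(x,z)+\frac1{2\tau}\|z-x+e\|^2\Big\}.$$

**Algorithm 3.2.** *Step 0. Choose $x_0\in C$ and put $n=0$.*

*Step 1. Compute $e_n=\gamma_n(x_n-\psi(x_n))+\eta Wx_n$.*

*Step 2. Compute $z_0,\dots,z_k$ from (7) with $T=T_\tau^{e_n}$ and $x=x_n$.*

*Step 3. Put $x_{n+1}=z_k$, increase $n$ by one and go to Step 1.*

**Theorem 3.3.** *Assume (f1)–(f5), (C1), (C2) and $\Omega:=Sol(f,C)\cap Fix(S)\ne\emptyset$. There is $\eta_0>0$, depending only on the scheme, such that for $0<\eta\le\eta_0\vartheta$ the sequence of Algorithm 3.2 converges strongly to the point $p=P_\Omega\psi(p)$.*

*Proof.* The set $\Omega$ is closed and convex, so $p$ exists and is unique.

*Step 1: a perturbed form of (11).* The mapping $T_\tau^e$ is the auxiliary mapping of $f^e(x,z)=f(x,z)+\tau^{-1}\langle e,z-x\rangle$. This bifunction satisfies (f1)–(f3) with the same $L$. Let $\Gamma^e$ be its gap function (10), and let $z_i$ and $D$ refer to $f^e$. By (f4), Lemma 2.2(iii) and (12),

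$$\begin{aligned}\tau\sum\lambda_if^e(z_i,p)&\le-\mu\langle e,x-p\rangle+k\|e\|\sqrt{\mu D}\\&\le-\mu\langle e,x-p\rangle+\frac\delta8D+\frac{2\mu k^2}\delta\|e\|^2.\end{aligned}$$

Proposition 3.1, applied to $f^e$, now gives

$$\frac12\|z_k-p\|^2+\Gamma^e(z_k)\le\frac12\|x-p\|^2+\Big(1-\frac\sigma2\Big)\Gamma^e(x)-\mu\langle e,x-p\rangle+\frac{2\mu k^2}\delta\|e\|^2.\tag{24}$$

By strong concavity, the expression maximized in (10) is at most $\Gamma(x)-\frac12\|z-q\|^2$, where $q$ is the maximizer. Taking $z=x$ gives $\|q-x\|^2\le2\Gamma(x)$. Hence

$$\Gamma^e(x)\le\Gamma(x)+3k\|e\|\sqrt{2\Gamma(x)}+\frac92k^2\|e\|^2.$$

The same holds with $f$ and $f^e$ interchanged, so $|\sqrt{\Gamma^e}-\sqrt\Gamma|\le3k\|e\|$ on $C$.

Choose $a\in(0,1)$ with $c:=a-(1-\sigma/2)/a>0$. Young's inequality gives

$$a\Gamma-M'\|e\|^2\le\Gamma^e\le\Gamma/a+M'\|e\|^2,$$

with $M'$ depending only on $a$ and $k$. Put $U_n=\frac12\|x_n-p\|^2+a\Gamma(x_n)$. Then (24) implies

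$$U_{n+1}\le U_n-c\Gamma(x_n)-\mu\langle e_n,x_n-p\rangle+M\|e_n\|^2,\tag{25}$$

where $M>0$ depends only on the scheme. We set $\eta_0=\mu/(8M)$.

*Step 2: the recursion.* Let $v=\psi(p)-p$. By Lemma 2.3 and the contraction property,

$$\langle e_n,x_n-p\rangle\ge\gamma_n(1-\rho)\|x_n-p\|^2-\gamma_n\langle v,x_n-p\rangle+\frac{\eta\vartheta}2\|Wx_n\|^2,$$

$$\|e_n\|^2\le16\gamma_n^2\|x_n-p\|^2+4\gamma_n^2\|v\|^2+2\eta^2\|Wx_n\|^2.$$

Put $\omega=\mu(1-\rho)$. For large $n$ we have $16M\gamma_n\le\omega/2$ and $\omega\gamma_n\le c/2$. For such $n$, (25) gives

$$U_{n+1}\le(1-\omega\gamma_n)U_n+\gamma_nt_n,\tag{26}$$

where

$$t_n=\mu\langle v,x_n-p\rangle+4M\gamma_n\|v\|^2-\frac1{\gamma_n}\Big(\frac c2\Gamma(x_n)+\frac{\mu\eta\vartheta}4\|Wx_n\|^2\Big).$$

Since $t_n\le\frac\omega2U_n+(\mu^2/\omega+4M)\|v\|^2$, induction in (26) shows that $\{U_n\}$ is bounded. Hence $\{x_n\}$ is bounded.

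*Step 3: the limit.* Suppose that $t_n\ge\varepsilon>0$ along a subsequence. We may assume that $x_n\rightharpoonup\bar x$ along it. On this subsequence, $\Gamma(x_n)$ and $\|Wx_n\|^2$ are $O(\gamma_n)$. By (12) and Lemma 2.3, both $x_n-T_\tau x_n$ and $x_n-Sx_n$ tend to zero along it. Lemmas 2.1 and 2.3 then give $\bar x\in\Omega$, and so

$$\varepsilon\le\mu\langle\psi(p)-p,\bar x-p\rangle\le0.$$

This contradiction shows that $\limsup t_n\le0$. By (26) and Lemma 2.4, $U_n\to0$. Therefore $x_n\to p$. □

**Remark 3.3.** *If the viscosity term is added after the step, as in [21], the limit can be a different solution.*

Take the problem of Remark 3.1 with $\psi\equiv(0,1)$ and $x_0=(\tau,0)$. Let $x_{n+1}=\gamma_n\psi(x_n)+(1-\gamma_n)z_k$, where $z_k$ is computed from $x_n$ with $T_\tau$. If $\sup\gamma_n$ is small enough, the formula in Remark 3.1 gives $x_n=(\tau(1-\zeta_n),\zeta_n)$, where $\zeta_0=0$ and

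$$\zeta_{n+1}=\gamma_n+(1-\gamma_n)\chi(0)\zeta_n.$$

Under (C2), $x_n\to(\tau,0)$, whereas the solution nearest to $(0,1)$ is the origin.
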